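# Folding Hierarchies onto Machines: Hierarchical Graph Partitioning Needs Violation Linear in the Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical graph partitioning places communicating tasks on the leaves of a machine tree of height $h$. The best known algorithm, due to Räcke and Stotz, approximates communication cost within $O(\log n)$ but may overload a processor by a factor of $(1+\epsilon)h$. We settle whether this dependence on $h$ can be removed. Unless P = NP, no efficient algorithm with a polynomial approximation ratio has violation below $\lfloor h/2\rfloor+1$, even on weighted paths. We also give a tradeoff between cost and violation. If the communication prices of adjacent levels differ by a factor of at most $\lambda$, then ratio $O(\lambda^s\log n)$ is achievable with violation about $2+h/2^s$, and this is nearly optimal. For constant $\lambda$, we obtain a polylogarithmic ratio with violation $2+\epsilon$ at any height. Our algorithms build on the level abstraction and tree folding operators introduced for fair hierarchical clustering.

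## 1 Introduction

Large computations run on machines built in layers: cores sit in sockets, sockets in servers, and servers in racks. A message costs more the higher it has to climb. A scheduler should therefore keep communicating tasks close together without giving any processor too much work.

*Hierarchical graph partitioning* models this problem (Hajiaghayi et al., 2014). The machine is a tree of height $h$ whose leaves have equal capacity. Each vertex of a weighted graph is placed on a leaf, and each edge pays a price determined by the level at which its endpoints part. The case $h=1$ is balanced graph partitioning, which has no finite approximation ratio under exact capacities unless P = NP (Andreev and Räcke, 2006; see also Feldmann, 2013). Algorithms are therefore allowed to exceed capacities by some factor, called the *violation*. For $h=1$, violation $1+\epsilon$ suffices for ratio $O(\log n)$ (Feldmann and Foschini, 2015).

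Taller machines have much weaker guarantees. Hajiaghayi et al. (2014) obtained ratio $O(\log n)$ with violation $(1+\epsilon)(h+1)$ for constant $h$. Räcke and Stotz (2016) improved the violation to $(1+\epsilon)h$ and allowed arbitrary height. These results leave open whether the violation can be made independent of $h$. We know of no earlier hardness bound that grows with $h$.

We answer this question with a hardness reduction, and give algorithms that use an idea from fair hierarchical clustering. Knittel et al. (2023) take an arbitrary hierarchy and repair it with tree operators whose effect on each edge is bounded. One operator, *level abstraction*, deletes levels. Another, *tree folding*, sorts subtrees and merges them in an interleaved order, which balances the result up to one leftover cluster. A similar leftover turns out to govern the violation in our problem. We show that: 1) it accumulates down the machine for every efficient algorithm, 2) level abstraction shrinks it at a bounded cost per edge, and 3) the resulting tradeoff is close to optimal.

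| | Type | Ratio | Violation |
|---|---|---|---|
| Hajiaghayi et al. | algorithm, constant $h$ | $O(\log n)$ | $(1+\epsilon)(h+1)$ |
| Räcke and Stotz | algorithm | $O(\log n)$ | $(1+\epsilon)h$ |
| This work | NP-hard | any polynomial | $<\lfloor h/2\rfloor+1$ |
| | algorithm | $O(\lambda^s\log n)$ | $(1+\epsilon)\left(2+\frac{h-s-2}{2^s}\right)$ |
| | NP-hard | $\lambda^{s+1-\delta}\,\mathrm{poly}(n)$ | $<2+\left\lfloor\frac{h-s-2}{(s+1)2^{s+1}}\right\rfloor$ |
| | algorithm | $O(\Lambda^{1/t}\log n)$ | $(1+\epsilon)t$ |
| | NP-hard | $\Lambda^{1/(2t-1)-\delta}\,\mathrm{poly}(n)$ | $<t+1$ |

**Table 1.** Earlier and new bounds. Here $\lambda$ is the largest ratio of adjacent prices and $\Lambda$ is the ratio of the top price to the bottom price. The integers $0\le s\le h-2$ and $t\ge1$ are parameters, and $\epsilon,\delta>0$ are constants.

### 1.1 Our Contributions

Table 1 summarizes our results.

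Our first result is a reduction. It places any hierarchy with small enough clusters on the machine, with a cost guarantee for every edge (Theorem 4.1). The additive loss per level is the one found in the earlier algorithms. The new freedom is to abstract *different* levels of the hierarchy and of the machine.

Our second result uses that freedom to trade cost for violation (Theorem 4.5). When adjacent prices are within a constant factor, the violation falls from $(1+\epsilon)h$ to $2+\epsilon$ and the ratio remains polylogarithmic (Corollary 4.6).

Our third result is a packing problem that stays hard under folding (Theorem 4.7). It is NP-hard to distinguish a list of numbers that splits evenly from one that does not split evenly even after several copies are superimposed.

Our main result nests this problem inside itself (Theorem 4.11). Folding $\mu$ identical trees forces $\mu+1$ smaller identical trees onto one machine node two levels down. Hence the best possible violation is $\Theta(h)$, and the violation of Räcke and Stotz is optimal up to a factor of $2+O(\epsilon)$.

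## 2 Preliminaries

### 2.1 Optimization Problem

A *machine* is a rooted tree with levels $0,\dots,h$ and $k$ leaves. Each node at level $j-1$ has $d_j\ge2$ children. Leaves have integer capacity $c_h$, and a node at level $j-1$ has capacity $c_{j-1}=d_jc_j$. The machine has *prices* $p_1\ge\dots\ge p_h>0$, and we set $p_{h+1}=0$. We write
$$\lambda=\max_{j<h}\frac{p_j}{p_{j+1}},\qquad \Lambda=\frac{p_1}{p_h}.$$

The input also contains a graph $G=(V,E,w)$ with nonnegative edge weights and $n=c_0$ vertices. Smaller graphs are padded with isolated vertices.

**Definition 2.1.** A **placement** $f$ maps $V$ to the leaves. For an edge $e$, let $\mathrm{sep}_f(e)$ be the first level at which its endpoints lie under different nodes, or $h+1$ if they share a leaf. The **cost** of $f$ is
$$\mathrm{cost}(f)=\sum_{e\in E}w(e)\,p_{\mathrm{sep}_f(e)}.$$

**Definition 2.2.** The **load** of a machine node is the number of vertices placed under it. Its **relative load** is its load divided by its capacity. The **violation** of a placement is the largest relative load of a leaf.

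Let $\mathrm{OPT}$ be the least cost of a placement with violation 1. An algorithm has *ratio* $\alpha$ if its placement always costs at most $\alpha\cdot\mathrm{OPT}$.

### 2.2 Flat Partitioning

Fix $\epsilon\in(0,1)$. Constants in $O(\cdot)$ may depend on it.

**Definition 2.3.** A **$\gamma$-approximate separator** takes $G$ and an integer $c$. It returns a partition of $V$ into any number of parts of size at most $(1+\epsilon)c$. Its cut weight is at most $\gamma$ times that of every partition into parts of size at most $c$.

Even et al. (1999) achieve $\gamma=O(\log n)$ in polynomial time. The rounding of Bansal et al. (2011) achieves $\gamma=O(\sqrt{\log n\log k})$ in expectation when $c\ge n/k$ (see Appendix B). We also use the following result.

**Theorem 2.4** (Feldmann and Foschini, 2015). *If $c$ divides $n$, one can find in polynomial time a partition into $n/c$ parts of size at most $(1+\epsilon)c$. Its cut weight is $O(\log n)$ times that of the best partition into $n/c$ parts of size $c$.*

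## 3 Tree Properties and Operators

A *hierarchy* $T$ is a sequence of partitions $T_0=\{V\},T_1,\dots,T_h$, each refining the previous one. Its clusters form a tree. Let $\mathrm{sep}_T(e)$ be the first $i$ such that $T_i$ cuts $e$, or $h+1$ if there is none. Define $\mathrm{cost}(T)$ by the formula of Definition 2.1.

**Definition 3.1.** A hierarchy is **$\epsilon$-bounded** if, for every $i$, each cluster of $T_i$ has at most $(1+\epsilon)c_i$ vertices.

Such a hierarchy need not fit the machine, since a cluster may have any number of children. This makes a cheap one easy to find.

**Lemma 3.2.** *With at most $h$ calls to a $\gamma$-approximate separator, we can build an $\epsilon$-bounded hierarchy of cost at most $6\gamma\cdot\mathrm{OPT}$.*

### 3.1 Tree Operators

We adapt two operators of Knittel et al. (2023). We apply the first to the machine as well as to the hierarchy.

**Definition 3.3.** **Level abstraction** retains a chosen set of levels, including $0$ and $h$, and contracts every other node into its parent. A **schedule** lists retained machine levels $0=j_0<\dots<j_t=h$ and retained hierarchy levels $0=i_0<\dots<i_t=h$, with $i_r\ge j_r$ for all $r$. Its **operation cost** is
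$$\Delta=\max_{1\le r\le t}\frac{p_{j_{r-1}+1}}{p_{i_r}}.$$

**Definition 3.4.** A **sorted fold** of sibling subtrees into $d$ trees orders them by decreasing number of vertices and deals them cyclically into $d$ groups. It then merges the roots within each group.

The original operator sorts by color proportion and overlays isomorphic trees. Ours sorts by size and merges only the roots, because their children are folded again in the next round. The following is the standard bound for dealing in sorted order.

**Lemma 3.5.** *Suppose the subtrees have total size $X$ and each has size at most $x$. After a sorted fold, each of the $d$ trees has size at most $X/d+x$.*

## 4 Placement Reductions and Their Limits

We give the algorithms first. We then show that the additive term in Lemma 3.5 reflects a real obstruction.

### 4.1 Folding Any Hierarchy onto a Machine

**Theorem 4.1.** *Let $T$ be $\epsilon$-bounded, and fix a schedule with operation cost $\Delta$.*

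1. *Algorithm 1 returns a placement in which each edge costs at most $\Delta$ times its cost in $T$. Its violation is at most $1+(1+\epsilon)\sum_{r=1}^t c_{i_r}/c_{j_r}$.*
2. *With a balanced start, the cost is at most $\Delta\,(\mathrm{cost}(T)+O(\log n)\mathrm{OPT})$ and the violation is at most $(1+\epsilon)\left(1+\sum_{r=2}^t c_{i_r}/c_{j_r}\right)$.*

> **Algorithm 1: AbstractAndFold**
>
> **Input:** a hierarchy $T$, a machine, and a schedule.
> **Output:** a placement.
>
> 1. Abstract $T$ to levels $i_0,\dots,i_t$ and the machine to levels $j_0,\dots,j_t$. Give $V$ to the root.
> 2. For $r=1,\dots,t$, and for each machine node $z$ at level $j_{r-1}$:
>    - Split the vertices held by $z$ into *pieces* according to $T_{i_r}$.
>    - Apply a sorted fold to the pieces, with one group for each descendant of $z$ at level $j_r$.
>    - Give each group to its descendant.

A *balanced start* replaces round 1 by Theorem 2.4 with $c=c_{j_1}$, giving one part to each node at level $j_1$.

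Each round loses at most one piece of balance.

**Lemma 4.2.** *A fold in round $r$ increases the largest relative load by at most $(1+\epsilon)c_{i_r}/c_{j_r}$.*

An edge is separated only once, so its losses do not multiply across rounds.

**Lemma 4.3.** *Every edge not cut by a balanced start costs at most $\Delta$ times its cost in $T$.*

**Lemma 4.4.** *A balanced start leaves relative loads at most $1+\epsilon$. The edges it cuts cost $O(\Delta\log n)\mathrm{OPT}$ in total.*

The violation bounds of Theorem 4.1 follow by summing Lemma 4.2, starting from relative load 1 at the root or from Lemma 4.4. The cost bounds follow from Lemmas 4.3 and 4.4.

### 4.2 Trading Cost for Violation

**Theorem 4.5.** *For machines of any height, and integers $0\le s\le h-2$ and $t\ge1$, each of the following is achievable in polynomial time:*

1. *ratio $O(\lambda^s\log n)$ with violation $(1+\epsilon)\left(2+\frac{h-s-2}{2^s}\right)$;*
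2. *expected ratio $O(\lambda^s\sqrt{\log n\log k})$ with violation $(1+\epsilon)\left(2+\frac{h-s-1}{2^s}\right)$;*
3. *ratio $O(\Lambda^{1/t}\log n)$ with violation $(1+\epsilon)t$.*

For the first two parts, we abstract the top $s$ internal levels of the hierarchy and the bottom $s$ internal levels of the machine. Before the last round, every piece is then about $2^s$ times smaller than the node receiving it, or smaller still. For the third part, we abstract away runs of levels with similar prices. Its case $t=1$ simply ignores the machine's structure, a baseline also studied by Papp et al. (2023).

**Corollary 4.6.** *If $\lambda=O(1)$, a polylogarithmic ratio is achievable with violation $2+\epsilon$. If in addition $c_h=1$ and at least $\epsilon n$ vertices are isolated, a polylogarithmic ratio is achievable with violation 1.*

### 4.3 Instances That Cannot Be Folded Evenly

Let $a_1,\dots,a_\nu$ be positive integers with sum $DM$. A **$\mu$-fold even split** partitions $\mu$ copies of each $a_i$ into $D$ groups, each of sum $\mu M$.

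The case $\mu=1$ is strongly NP-hard (Garey and Johnson, 1979) and underlies the hardness result of Andreev and Räcke (2006). It does not suffice here. An overloaded machine node holds several copies of an instance, and their errors may cancel. For example, a $D$-fold even split always exists.

**Theorem 4.7.** *Given $K\ge2$ and a 3SAT formula of size $N$, one can compute in time $N^{\mathrm{poly}(K)}$ integers $D,M\ge2$ and positive integers $a_1,\dots,a_\nu$ of sum $DM\le N^{\mathrm{poly}(K)}$ such that:*

1. *if the formula is satisfiable, there is a 1-fold even split;*
2. *otherwise, there is no $\mu$-fold even split for any $1\le\mu\le K$.*

We begin with a set system $(U,\mathcal S)$. A *$\mu$-fold cover* assigns nonnegative integers $\xi_S$ to the sets so that $\sum_{S\ni x}\xi_S=\mu$ for every $x\in U$. The first step is a standard encoding of label cover, in the style of Arora et al. (1997).

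**Lemma 4.8.** *In time $N^{O(\log K)}$ we can build a system of nonempty sets of size at most $q=\mathrm{poly}(K)$. It has a 1-fold cover if the formula is satisfiable. Otherwise it has no $\mu$-fold cover for any $1\le\mu\le K$.*

Next we represent each set by a grid that can be tiled by rows or by columns. Switches with two tilings are familiar from Holyer (1981). Ours repeats every covering equation so many times that one group cannot touch all the repetitions.

Put $R=6qK$ and $C_S=R-3K|S|\ge R/2$. We create two kinds of *tokens*:

- a *cell* $(S,i,j)$ of mass $1$, for each $S\in\mathcal S$, $i\in[R]$ and $j\in[C_S]$;
- a *marker* $(x,i)$ of mass $3K$, for each $x\in U$ and $i\in[R]$.

The total mass is $DR$, where $D=\sum_SC_S+3K|U|$. A multiset of tokens with multiplicities $y$ is **consistent** if neither of the following depends on $i$:
$$y(S,i,j)-y(S,i,1)\qquad\text{for each }S\text{ and }j,\tag{1}$$
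$$y(x,i)-\sum_{S\ni x}y(S,i,1)\qquad\text{for each }x.\tag{2}$$

**Lemma 4.9.** *If there is a 1-fold cover, the tokens can be partitioned into $D$ consistent groups of mass $R$. Conversely, if $\mu$ copies of each token can be partitioned into consistent groups of mass at most $KR$, then there is a $\mu$-fold cover.*

Finally, one integer per token can encode both mass and consistency.

**Lemma 4.10.** *In time $N^{\mathrm{poly}(K)}$ we can choose $2\le M\le N^{\mathrm{poly}(K)}$ and positive integer token sizes of total $DM$ with the following property. For $1\le\mu\le K$, a multiset has total size $\mu M$ if and only if it is consistent and has mass $\mu R$.*

Theorem 4.7 follows by taking the token sizes as the $a_i$. Lemma 4.10 identifies even splits with partitions into consistent groups. Lemma 4.9 relates those to covers, and Lemma 4.8 relates covers to satisfiability.

### 4.4 Linear Violation Is Necessary

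We now state our main result.

**Theorem 4.11.** *Fix integers $h\ge2$ and $0\le s\le h-2$, and constants $\delta>0$ and $C\ge0$. Unless P = NP, no polynomial-time algorithm for machines of height $h$ has ratio $n^C\lambda^{s+1-\delta}$ and violation less than*
$$2+\left\lfloor\frac{h-s-2}{(s+1)2^{s+1}}\right\rfloor .$$
*This holds even when $G$ is a path and all weights and prices are polynomially bounded integers.*

On a first reading, take $s=0$ and $h$ even. The machine's degrees then alternate between $D$ and $M$. A level of degree $D$ forces a tiny excess, and the next level turns that excess into a whole extra subtree.

**The machine.** Let $b=2^s$ and $g=\lfloor(h-s-2)/(2s+2)\rfloor$. Set $s_r=s$ for $1\le r\le g$, and let $s_0=h-2-g(2s+2)$, so that $s\le s_0\le 3s+1$. Apply Theorem 4.7 with
$$K=\max\{2,\ 2^{s_0},\ b(b+g)\}.$$
The machine has leaf capacity 1 and consists of stages $0,\dots,g$, from the top down. The degrees in stage $r$ are
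$$D,\quad\underbrace{2,\dots,2}_{s_r},\quad M,\quad\underbrace{2,\dots,2}_{s},$$
where the last run is omitted in stage $g$.

Let $\ell_r$ be the level at which stage $r$ starts, and let $m_r=\ell_r+s_r+2$ be the level reached by its degree-$M$ branching. Then $\ell_0=0$, $\ell_{r+1}=m_r+s$, and $m_g=h$. The prices are $p_j=\lambda^{h-j}$ for an integer $\lambda\ge2$ chosen later.

**The graph.** We define nested sets of vertices called *modules* and *items*.

- A stage-$r$ module consists of $2^{s_r}$ stage-$r$ items of each type $i\in[\nu]$.
- For $r<g$, a stage-$r$ item of type $i$ consists of $ba_i$ modules of stage $r+1$.
- A stage-$g$ item of type $i$ consists of $a_i$ vertices.

By induction from the bottom, a stage-$r$ item of type $i$ has $a_ic_{m_r}$ vertices, and a stage-$r$ module has $c_{\ell_r}$. The vertex set is one stage-0 module.

The *home level* of a stage-$r$ module is $\ell_r$, and that of a stage-$r$ item is $m_r-1$. Arrange the vertices on a path so that every module and item is an interval. An edge has weight $\lambda^\ell$, where $\ell$ is the largest home level of a module or item containing both endpoints.

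**Lemma 4.12.** *If the formula is satisfiable, then $\mathrm{OPT}<n\lambda^{h-1}$.*

A cheap placement cannot split these sets far above their home levels.

**Lemma 4.13.** *In a placement of cost less than $\lambda^{h+s}$, each stage-$r$ item lies under one node at level $\ell_r+1$. For $r<g$, each stage-$(r+1)$ module lies under one node at level $m_r$.*

Such a placement must fold identical modules onto each other, and Theorem 4.7 says that every fold leaves an excess.

**Lemma 4.14.** *If the formula is unsatisfiable, every placement of cost less than $\lambda^{h+s}$ has violation at least $2+\lfloor g/b\rfloor$.*

Lemmas 4.12 and 4.14 give a cost gap of $\lambda^{s+1}/n$, from which Theorem 4.11 follows. The case $s=0$ answers the question from the introduction.

**Corollary 4.15.** *The following hold for polynomial-time algorithms.*

1. *Unless P = NP, for each fixed $h\ge2$, a polynomial ratio requires violation at least $\lfloor h/2\rfloor+1$.*
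2. *Unless P = NP, for each fixed $t\ge1$ and $\delta>0$, violation less than $t+1$ is impossible with ratio $\Lambda^{1/(2t-1)-\delta}\,\mathrm{poly}(n)$.*
3. *There is an absolute constant $\eta>0$ such that, unless NP has quasipolynomial-time algorithms, violation $(\log n)^\eta$ is impossible with a polynomial ratio on machines of unrestricted height.*

## A Limitations

We determine the order of the best violation, but not its leading constant. For $h=2$ the threshold is exactly 2. In general it lies between $\lfloor h/2\rfloor+1$ and $h$. For general $s$, our bounds on the excess over 2 differ by a factor of $2(s+1)$ and by rounding.

The lower bounds use polynomially large ratios between adjacent prices. Corollary 4.6 shows that unbounded ratios are needed for linear violation. We do not determine the best violation for constant $\lambda$.

The algorithms are stated for tasks of equal size. The lower bounds also apply to the version with task demands, which contains ours as a special case. We have run no experiments.

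## B Proofs: Tree Properties and Operators

**Proof of Lemma 3.2.** Group the levels $1,\dots,h$ by the value of $\lfloor\log_2p_j\rfloor$. Each class is an interval. Let $i(j)$ be the last level in the class of $j$, and let $I$ be the set of these last levels.

For $i\in I$, run the separator with $c=c_i$ to obtain a partition $P_i$ of cut weight $w(P_i)$. Let $T_j$ be the common refinement of the $P_i$ with $i\le i(j)$. Its clusters have size at most $(1+\epsilon)c_{i(j)}\le(1+\epsilon)c_j$, so $T$ is $\epsilon$-bounded.

An edge with $\mathrm{sep}_T(e)=j\le h$ is cut by $P_{i(j)}$, and $p_j<2p_{i(j)}$. An optimal placement $f^*$ induces at level $i$ a partition with parts of size at most $c_i$. That partition cuts exactly the edges with $\mathrm{sep}_{f^*}(e)\le i$. Therefore
$$\mathrm{cost}(T)\le2\sum_{i\in I}p_i\,w(P_i)\le2\gamma\sum_{e}w(e)\sum_{i\in I,\ i\ge\mathrm{sep}_{f^*}(e)}p_i .$$

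For $j\le h$, the first term of $\sum_{i\in I,\,i\ge j}p_i$ is at most $p_j$. The other terms lie in distinct lower classes, so they sum to at most $2p_j$. The inner sum above is thus at most $3p_{\mathrm{sep}_{f^*}(e)}$, which proves the claim. For a randomized separator, the same calculation holds in expectation. ∎

**Proof of Lemma 3.5.** Let the sizes be $x_1\ge x_2\ge\cdots$. Group $u$ receives $x_u,x_{u+d},\dots$. The first of these is at most $x$. For $l\ge1$, the size $x_{u+ld}$ is at most the average of the $d$ sizes with indices $u+(l-1)d+1,\dots,u+ld$. These index ranges are disjoint, so the later terms sum to at most $X/d$. ∎

**The separator of Bansal et al.** For completeness, we derive the bound quoted in Section 2.2. Let $\rho=c/n$. Minimize $\sum_{uv\in E}w(uv)\|\bar u-\bar v\|^2/(2\rho)$ over vectors satisfying the $\ell_2^2$ triangle inequalities and
$$\|\bar u\|^2=\rho,\qquad\langle\bar u,\bar v\rangle\ge0,\qquad\frac1n\sum_v\langle\bar u,\bar v\rangle\le\rho^2 .$$
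This is a relaxation, since the parts of a partition can be given orthogonal vectors of squared length $\rho$.

We use the rounding theorem of Bansal et al. (2011), as stated in Makarychev and Makarychev (2014, Theorem A.1). Given such vectors, it samples a set $S$ of size at most $(1+\epsilon)c$ with
$$\Pr[u\in S]\ge\frac{\rho}{2n},\qquad\Pr[u\in S,\ v\notin S]\le\frac{\Gamma}{n}\|\bar u-\bar v\|^2\quad(uv\in E),$$
where $\Gamma=O(\sqrt{\log n\log(2/\rho)})$.

Sample sets independently and assign each vertex to the first set containing it. An edge is cut only if the first set meeting it contains exactly one endpoint. This has probability at most $4\Gamma\|\bar u-\bar v\|^2/\rho$. Hence $\gamma\le8\Gamma$, and $1/\rho\le k$ when $c\ge n/k$.

## C Proofs: Results

### C.1 AbstractAndFold

**Proof of Lemma 4.2.** A node at level $j_{r-1}$ with load $X$ has $d=c_{j_{r-1}}/c_{j_r}$ descendants at level $j_r$. Each piece has size at most $(1+\epsilon)c_{i_r}$. By Lemma 3.5, each descendant has relative load at most
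$$\frac{X}{c_{j_{r-1}}}+(1+\epsilon)\frac{c_{i_r}}{c_{j_r}}.\qquad∎$$

**Proof of Lemma 4.3.** If $\mathrm{sep}_T(e)=h+1$, the endpoints share a piece in every fold, and $e$ costs nothing. Otherwise, choose $r$ with $i_{r-1}<\mathrm{sep}_T(e)\le i_r$. The endpoints stay together through round $r-1$, so they lie under one node at level $j_{r-1}$. The price of $e$ is therefore at most
$$p_{j_{r-1}+1}\le\Delta p_{i_r}\le\Delta p_{\mathrm{sep}_T(e)}.\qquad∎$$

**Proof of Lemma 4.4.** The load bound is part of Theorem 2.4. At level $j_1$, an optimal placement induces a partition into parts of size exactly $c_{j_1}$. Its cut weight is at most $\mathrm{OPT}/p_{j_1}$. Hence the balanced start cuts weight $O(\log n)\mathrm{OPT}/p_{j_1}$. Each cut edge has price at most $p_1\le\Delta p_{i_1}\le\Delta p_{j_1}$. ∎

### C.2 The Tradeoffs

**Proof of Theorem 4.5.** Take $T$ from Lemma 3.2. For parts 1 and 2, use $h-s$ rounds, with
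$$(j_r,i_r)=(r,r+s)\quad\text{for }1\le r<h-s,\qquad(j_{h-s},i_{h-s})=(h,h).\tag{3}$$
The ratios defining $\Delta$ are $p_r/p_{r+s}$ for $1\le r\le h-s$, so $\Delta\le\lambda^s$. Since all degrees are at least 2, we have $c_{i_r}/c_{j_r}\le2^{-s}$ before the last round. In the last round this ratio is 1.

Part 1 now follows from Theorem 4.1(2) with $\gamma=O(\log n)$. Part 2 follows from Theorem 4.1(1) with $\gamma=O(\sqrt{\log n\log k})$.

For part 3, if $t\ge h$, retain every level, which gives $\Delta=1$. Otherwise, assign level $j$ to the least $r\in[t]$ with $p_j\ge p_1\Lambda^{-r/t}$. This divides the levels into at most $t$ intervals. Prices within an interval differ by a factor of at most $\Lambda^{1/t}$. Retain the last level of each interval in both trees. In either case there are at most $t$ rounds, $\Delta\le\Lambda^{1/t}$, and $c_{i_r}=c_{j_r}$. Apply Theorem 4.1(2). ∎

**Proof of Corollary 4.6.** Let $s=\lceil\log_2(2h/\epsilon)\rceil$. Since $h\le\log_2n$, the factor $\lambda^s\le\lambda(2h/\epsilon)^{\log_2\lambda}$ is polylogarithmic.

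If $s\le h-2$, Theorem 4.5(1) gives violation at most $(1+\epsilon)(2+\epsilon)$. Otherwise $\Lambda\le\lambda^{h-1}\le\lambda^s$, and we use Theorem 4.5(3) with $t=1$. Rescaling $\epsilon$ proves the first claim.

For the second claim, remove the isolated vertices from $T$. Run Algorithm 1 with schedule (3), using $\min\{s,h-1\}$ in place of $s$. The root has relative load at most $1-\epsilon$. By Lemma 4.2, the rounds before the last, if any, add at most $2h2^{-s}\le\epsilon$.

The pieces in the last round have size at most $1+\epsilon<2$, so they are single vertices. Dealing them cyclically puts at most one on each leaf. The isolated vertices then fill the empty leaves. ∎

### C.3 Even Splits

We use the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), in the bounded-degree form obtained from Feige (1998).

A *label cover* instance consists of a bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling satisfies $e=uv$, where $u\in A$, if $\pi_e$ sends the label of $u$ to the label of $v$.

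For $K\ge2$, a 3SAT formula of size $N$ reduces in time $N^{O(\log K)}$ to an instance whose degrees and alphabet sizes are $\mathrm{poly}(K)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a $1/K$ fraction of the edges.

**Proof of Lemma 4.8.** The universe $U$ consists of the vertices of the label cover instance and all pairs $(e,\tau)$ with $e$ an edge and $\tau\in\Sigma_B$. The indexed family $\mathcal S$ consists of
$$S(u,\sigma)=\{u\}\cup\{(e,\pi_e(\sigma)):e\ni u\}\qquad(u\in A,\ \sigma\in\Sigma_A),$$
$$S(v,\tau)=\{v\}\cup\{(e,\tau'):e\ni v,\ \tau'\ne\tau\}\qquad(v\in B,\ \tau\in\Sigma_B).$$
These sets have size $\mathrm{poly}(K)$. The sets selected by a labeling that satisfies every edge cover each element exactly once.

Now let $\xi$ be a $\mu$-fold cover with $1\le\mu\le K$. The vertex elements give
$$\sum_\sigma\xi_{S(u,\sigma)}=\sum_\tau\xi_{S(v,\tau)}=\mu .$$
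For $e=uv$, the element $(e,\tau)$ then gives
$$\sum_{\sigma:\,\pi_e(\sigma)=\tau}\xi_{S(u,\sigma)}=\xi_{S(v,\tau)}.\tag{4}$$

Label each $u\in A$ by any $\sigma$ with $\xi_{S(u,\sigma)}>0$. Label each $v\in B$ uniformly at random among the at most $\mu$ labels with $\xi_{S(v,\tau)}>0$. By (4), $\pi_e(\sigma)$ is one of those labels. Each edge is therefore satisfied with probability at least $1/K$, so the formula is satisfiable. ∎

**Proof of Lemma 4.9.** Suppose there is a 1-fold cover. For each selected set $S$ and each $i\in[R]$, form the *row*
$$\{(S,i,j):j\in[C_S]\}\cup\{(x,i):x\in S\}.$$
For each unselected set $S$ and each $j\in[C_S]$, form the *column* $\{(S,i,j):i\in[R]\}$.

These groups partition the tokens. Each has mass $R$, so there are $D$ of them. In a row, (1) and (2) are zero. In a column, no multiplicity depends on $i$. Hence all the groups are consistent.

For the converse, consider one consistent group $y$ of mass at most $KR$. Define the nonnegative integers
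$$\kappa(S,i)=y(S,i,1)-\min_{i'}y(S,i',1).$$
We claim that
$$y(x,i)=\sum_{S\ni x}\kappa(S,i)\qquad\text{for all }x\text{ and }i.\tag{5}$$

Let $i^*$ attain the minimum for $S$. By (1),
$$y(S,i,j)=y(S,i^*,j)+\kappa(S,i)\ge\kappa(S,i)\qquad\text{for every }j.$$
The cells of the group thus have mass at least $\frac R2\sum_{S,i}\kappa(S,i)$. It follows that $\sum_{S,i}\kappa(S,i)\le2K\le R/3$. The group also contains at most $KR/(3K)=R/3$ markers.

Hence there is an index $i_0\in[R]$ at which all $\kappa(S,i_0)$ and all $y(x,i_0)$ vanish. By (2), the difference between the two sides of (5) does not depend on $i$. It is zero at $i_0$, which proves (5).

Let $\xi_S$ be the sum of $\kappa(S,1)$ over all groups. The groups together contain $\mu$ copies of the marker $(x,1)$. Summing (5) over the groups with $i=1$ gives $\sum_{S\ni x}\xi_S=\mu$. ∎

**Proof of Lemma 4.10.** Let $\nu$ be the number of tokens, so $\nu\le N^{O(\log K)}$. Write consistency as $F_1(y)=\dots=F_L(y)=0$. Here the $F_l$ are $\mathrm{poly}(\nu)$ linear forms with coefficients in $\{0,\pm1\}$.

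*Combining the forms.* Enumerate the multisets with at most $KR$ tokens. There are $Y\le(\nu+1)^{KR}$ of them. Choose $\theta_1,\dots,\theta_L\in\{0,\dots,Y\}$ in order. When choosing $\theta_l$, require
$$\sum_{l'\le l}\theta_{l'}F_{l'}(y)\ne0$$
for every enumerated $y$ whose last nonzero form is $F_l$. Each such $y$ excludes at most one value, so a choice exists.

Let $F=\sum_l\theta_lF_l$. This form vanishes on every consistent multiset. It is nonzero on every inconsistent multiset with at most $KR$ tokens. Its coefficients are at most $Z=LY$ in absolute value.

*Defining the sizes.* Put $Q=Z(KR+1)+1$ and $M=QR$, and define
$$\mathrm{size}(y)=Q\cdot\mathrm{mass}(y)+F(y).$$
This is linear in $y$, so it assigns an integer size to each token. Every token has mass at least 1, and therefore
$$(Q-Z)\,\mathrm{mass}(y)\le\mathrm{size}(y)\le(Q+Z)\,\mathrm{mass}(y).\tag{6}$$
In particular, token sizes are positive. The set of all tokens is consistent, so its size is $QDR=DM$. Likewise, a consistent multiset of mass $\mu R$ has size $\mu M$.

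*The converse.* Suppose $\mathrm{size}(y)=\mu M$ with $1\le\mu\le K$. The choice of $Q$ gives
$$(Q+Z)(\mu R-1)<Q\mu R<(Q-Z)(\mu R+1).$$
Since mass is an integer, (6) forces $\mathrm{mass}(y)=\mu R$. Thus $F(y)=0$ and $y$ has at most $KR$ tokens, so $y$ is consistent.

Finally, $KR=\mathrm{poly}(K)$, so the running time and all the numbers are $N^{\mathrm{poly}(K)}$. ∎

### C.4 The Lower Bound

**Proof of Lemma 4.12.** Fix a 1-fold even split. We recursively place a stage-$r$ module under a node at level $\ell_r$.

Assign one group of the split to each of the node's $D$ children. Each child has $2^{s_r}$ descendants at level $m_r-1$. Give each of those descendants one item of every type in the child's group.

The numbers in a group sum to $M$. If $r<g$, each such descendant therefore receives $bM$ modules of stage $r+1$. It has exactly $bM$ descendants at level $\ell_{r+1}$, and we give one module to each. If $r=g$, it receives $M$ vertices, one for each of its leaves.

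This placement has violation 1. Every module and item lies under one node at its home level. An edge of weight $\lambda^\ell$ is thus separated at level $\ell+1$ or later, and costs at most $\lambda^\ell\lambda^{h-\ell-1}=\lambda^{h-1}$. There are $n-1$ edges. ∎

**Proof of Lemma 4.13.** Take a module or item with home level $\ell>s$, and suppose it does not lie under one node at level $\ell-s$. It is an interval of the path, so one of its edges is separated at level $\ell-s$ or earlier. That edge has weight at least $\lambda^\ell$. It alone costs at least $\lambda^\ell\lambda^{h-\ell+s}=\lambda^{h+s}$, a contradiction.

For a stage-$r$ item, $\ell-s=\ell_r+s_r+1-s\ge\ell_r+1$. For a stage-$(r+1)$ module, $\ell-s=m_r$. ∎

**Proof of Lemma 4.14.** We prove by induction on $r=0,\dots,g$ that
$$\text{some node at level }\ell_r+1\text{ has relative load strictly above }1+r/b.\tag{7}$$

*Base case.* If (7) fails for $r=0$, every child of the root has load exactly $c_1=2^{s_0}Mc_{m_0}$. By Lemma 4.13, each child holds whole stage-0 items. There are $2^{s_0}$ items of type $i$, each of size $a_ic_{m_0}$. This gives a $2^{s_0}$-fold even split. Since $2^{s_0}\le K$, it contradicts Theorem 4.7.

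*The excess becomes a whole module.* Assume (7) for some $r<g$. By averaging over descendants, some node $z$ at level $m_r$ has load strictly above
$$(1+r/b)\,c_{m_r}=(b+r)\,c_{\ell_{r+1}}.$$
By Lemma 4.13, the vertices under $z$ form whole stage-$(r+1)$ modules, each of size $c_{\ell_{r+1}}$. So $z$ holds at least $W=b+r+1$ such modules. Fix exactly $W$ of them.

*The modules cannot be folded evenly.* Together they contain $Wb$ stage-$(r+1)$ items of each type. By Lemma 4.13, each item lies under one of the $bD$ descendants of $z$ at level $\ell_{r+1}+1$. Measure sizes in units of $c_{m_{r+1}}$. An item of type $i$ then has size $a_i$, and each of these descendants has capacity $bM$.

Suppose (7) fails for $r+1$. Each descendant then has relative load at most $W/b$, so it receives items of total size at most $WM$. The chosen items have total size $WbDM$. Hence each of the $bD$ descendants receives exactly $WM$ from them.

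Merge these descendants into $D$ groups of $b$ each. This gives a $(Wb)$-fold even split. But $Wb\le b(b+g)\le K$, contradicting Theorem 4.7. The induction is complete.

By (7) with $r=g$ and averaging, some leaf has load strictly above $1+g/b$. Its load is an integer, so it is at least $2+\lfloor g/b\rfloor$. ∎

**Proof of Theorem 4.11.** For fixed $h$ and $s$, the number $K$ is constant, and $n\le(DM)^h$ is polynomial in $N$. Set $\lambda=n^{\lceil(C+1)/\delta\rceil}$. All weights and prices are then polynomially bounded. Note that
$$\left\lfloor\frac gb\right\rfloor=\left\lfloor\frac{h-s-2}{(s+1)2^{s+1}}\right\rfloor .$$

Suppose an algorithm has the stated guarantees. If the formula is satisfiable, Lemma 4.12 shows that its placement costs less than
$$n^C\lambda^{s+1-\delta}\cdot n\lambda^{h-1}\le\lambda^{h+s},$$
and its violation is less than $2+\lfloor g/b\rfloor$. If the formula is unsatisfiable, Lemma 4.14 shows that no such placement exists. Checking the output therefore decides 3SAT. ∎

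The argument does not depend on unit leaf capacity. For any fixed capacity $c$, replace each vertex by a subpath of $c$ vertices with edges of weight $\lambda^{h+s}$. These edges cost nothing in Lemma 4.12 and cannot be cut in Lemma 4.14.

**Proof of Corollary 4.15.** Part 1 is Theorem 4.11 with $s=0$ and $\delta=1$.

For part 2, take $s=0$ and $h=2t$. The violation bound is $t+1$, and the instances have $\Lambda=\lambda^{2t-1}$. Thus $\Lambda^{1/(2t-1)-\delta}=\lambda^{1-(2t-1)\delta}$, and the theorem applies.

For part 3, take $s=0$ and $h=\lceil\log_2N\rceil$, with $N$ large. Then $K\le h$, so $n\le(DM)^h\le N^{\mathrm{poly}(h)}$. Hence $\log n\le h^{C'}$ for an absolute constant $C'$. Against ratio $n^C$, choose $\lambda=n^{\lceil C\rceil+1}$. The reduction runs in quasipolynomial time. With $\eta=1/(2C')$, we have
$$(\log n)^\eta\le\sqrt h<\lfloor h/2\rfloor+1 .$$
Lemmas 4.12 and 4.14 then decide 3SAT in quasipolynomial time. ∎

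## D Runtime

**Theorem 4.1.** Each round sorts at most $n$ pieces in total. Algorithm 1 therefore takes $O(hn\log n)$ time, apart from the optional call to Theorem 2.4.

**Theorem 4.5.** Building the hierarchy takes at most $h\le\log_2n$ separator calls. For fixed $\epsilon$, the total time is polynomial, with an exponent independent of $h$, $s$ and $t$. For part 2 this bound holds in expectation.

**Theorems 4.7 and 4.11.** The enumeration in Lemma 4.10 takes $N^{\mathrm{poly}(K)}$ time. Writing down the machine and the path takes $N^{h\cdot\mathrm{poly}(K)}$ time, which is polynomial for fixed $h$.
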